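# The Exploration Cost of Adaptive Rewards: An $S^{3/4}$ Law for Dynamic Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic MDPs with $S$ states, $A$ actions and a fixed unknown transition kernel. An adversary who watches the agent picks the rewards and the initial state of each of $K$ episodes. Known dynamic regret bounds pay $S\sqrt{AK}$ for exploration, whereas a fixed reward costs $\sqrt{SAK}$. We show that in general neither rate is correct. Up to logarithmic and horizon factors, the minimax exploration cost is $\sqrt{SAK}\,(S\min\{\kappa,S\})^{1/4}$, where $\kappa$ measures how many state-action pairs the agent can steer to from one initial state. For every fixed horizon and number of actions, this is $S^{3/4}\sqrt K$. For policy evaluation, the optimal cumulative error has exponent $3/4$ at every horizon. The upper bounds rest on a kernel estimator that checks each past value function against the transitions observed after it.

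## 1 Introduction

An agent that solves a stream of tasks in one environment evaluates each new task with the transitions it has already collected. If the tasks come from someone who has watched the agent, such as a teacher or an opponent, the task and the data are dependent. A new reward can then be aimed at the errors in the agent's model.

Fei, Yang, Wang and Xie [10] formalized this situation as an episodic MDP with horizon $H$, history-dependent rewards and arbitrary initial states. The dynamic regret bounds of their algorithms POWER and POWER++ have two terms. The adaptation term depends on the path length $P_T$ of the optimal policies, and later work has concentrated on it. The exploration term is $\tilde O(H^2S\sqrt{AK})$, whose dependence on $S$ exceeds that for a fixed reward [2, 6] by a factor $\sqrt S$. This factor comes from a bonus that protects the empirical kernel against all value functions at once. The empirical kernel needs that protection: after $n\ge S$ samples, a well-aimed value function can make it err by order $\sqrt{S/n}$.

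However, an adversary who aims at an error also shows the agent where the error is. We ask whether the agent can profit from this. *How much of the factor $\sqrt S$ belongs to the problem, and how much to the estimator?*

For evaluation, the problem accounts for exactly $S^{1/4}$. For control, the remaining $S^{1/4}$ is needed only when the agent can choose among about $S$ destinations within one episode.

**Our contributions.**

- We give a kernel estimator, AUDIT, whose cumulative error on adaptively chosen value functions is $\tilde O\big(\sqrt{SAK}\min\{S,K/(SA)\}^{1/4}\big)$.
- We give a policy optimization algorithm, PACER, whose exploration term is $\tilde O\big(H^2\sqrt{SAK}\,(S\min\{\kappa,S\})^{1/4}\big)$, where $\kappa\le A^{H-1}$. It needs neither $\kappa$ nor $P_T$ as input.
- We prove lower bounds that match the first rate up to logarithms and, for $A\le S$, the second up to logarithms and powers of $H$.

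**Related work.** Dynamic regret with adversarial rewards is studied in [24] for known kernels and in [15, 16] for linear mixture kernels. The latter papers improve the adaptation term, but their exploration terms are at least linear in $S$ for tabular MDPs.

The closest work besides [10] is that of Wu, Braverman and Yang [21], where an adaptively chosen reward is announced before each episode. For unrestricted rewards they obtain upper and lower bounds of order $S\sqrt{AK}$, ignoring $H$. Their lower bound builds on the reward-free instances of [13], in which a tree leads to any of order $S$ states. In our terms this is the regime $\kappa\gtrsim S$.

For *static* regret from a fixed initial state, the rate $\sqrt{SAK}$ has recently been attained [14, 17, 20, 23]. Among these papers, Kulkarni et al. [14] evaluate a policy with future episodes, an idea that AUDIT shares. Our lower bound rules out that rate for dynamic regret against adaptive rewards.

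Adaptive data analysis [3, 8] limits overfitting by hiding the sample from the analyst. That is impossible here, since the adversary sees the trajectories. AUDIT is a maximum-entropy estimator with interval constraints [7], and its analysis adapts the entropy potential of private multiplicative weights [11]. Our lower bound combines the perturbed uniform distributions used in [13] with the bandit argument of [1]. See also [9] for Bayesian lower bounds in adaptive data analysis.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, and $\tilde O$ also hides logarithms. The simplex on $\mathcal S$ is $\Delta(\mathcal S)$, and $D_{\rm KL}$ is relative entropy. Throughout, $S,A,H\ge2$, $\delta\in(0,1]$ and
$$\ell:=\log(16S^2AHK/\delta).$$

## 2 Preliminaries

### 2.1 Episodic MDPs and dynamic regret

We use the model of [10]. The kernels $\mathcal P_h(\cdot\mid s,a)$ are fixed and unknown to the agent. Before episode $k$, an adversary who knows the kernels and all past episodes picks an initial state $s_1^k$ and rewards $r_h^k:\mathcal S\times\mathcal A\to[0,1]$. The agent sees $s_1^k$, runs a policy $\pi^k$ along a trajectory $(s_h^k,a_h^k)_{h\in[H]}$, and learns all of $r^k$ by the end of the episode.

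Let $\mathcal F_k$ be the $\sigma$-field generated by the first $k-1$ episodes and by everything chosen before the first action of episode $k$, including $s_1^k$, $r^k$ and $\pi^k$. Let $V_h^{\pi,k}$ be the value function of $\pi$ under $r^k$, and put $(\mathbb P_hf)(s,a)=\sum_{s'}\mathcal P_h(s'\mid s,a)f(s')$. With $\pi^{*,k}$ a maximizer of $V_1^{\pi,k}(s_1^k)$, define
$$\text{D-Regret}(K)=\sum_{k=1}^K\big[V_1^{\pi^{*,k},k}(s_1^k)-V_1^{\pi^k,k}(s_1^k)\big],\qquad P_T=\sum_{k=2}^K\sum_{h=1}^H\|\pi_h^{*,k}-\pi_h^{*,k-1}\|_\infty .$$
Here $\|\pi_h-\pi_h'\|_\infty=\max_s\|\pi_h(\cdot\mid s)-\pi'_h(\cdot\mid s)\|_1$, and ties between maximizers are broken so as to minimize $P_T$. We denote by $S_0\le S$ the number of distinct initial states that occur.

### 2.2 Smoothness and reach

We make no assumption on the kernels. Let $d_h^\pi(s\mid s_1)$ be the probability that $\pi$, started from $s_1$, is in state $s$ at step $h$. The **reach** of the MDP is
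$$\kappa:=A\cdot\max_{s_1\in\mathcal S}\ \max_{h<H}\ \sum_{s\in\mathcal S}\max_\pi d_h^\pi(s\mid s_1)\ \in[A,SA].$$
This is the coverability coefficient of [22], computed separately for each initial state and only over steps whose transitions matter.

Assumption 1 of [10] posits a constant $C$ such that, for all $h,s,\pi,\pi'$,
$$\Big\|\sum_a\big(\pi_h(a\mid s)-\pi_h'(a\mid s)\big)\mathcal P_h(\cdot\mid s,a)\Big\|_1\le C\|\pi_h-\pi'_h\|_\infty .$$
This always holds, but the best constant is informative because it controls the reach.

**Lemma 1.** *The smallest such constant satisfies $C\le1$, and $\kappa\le A\big(1+(A-1)C\big)^{H-2}\le A^{H-1}$.*

### 2.3 Connections with RL paradigms

The reach is small when the state space is large mainly because of things the agent cannot control. For instance, suppose that a state consists of an uncontrolled Markov chain together with a controlled component taking $S_c$ values. Then $\kappa\le AS_c$ at every horizon.

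In multi-objective RL [21], the reward $r^k$ is shown before the episode. We call this the case of *announced rewards*, and our results cover it too.

## 3 Algorithms

A *row* is a triple $z=(h,s,a)$ with $h<H$. We write $p_z=\mathcal P_h(\cdot\mid s,a)$ and $z_h^k=(h,s_h^k,a_h^k)$. Let $n^k(z)$ be the number of visits to $z$ before episode $k$. Let $X_{z,1},X_{z,2},\dots$ be the successive next states observed at $z$, and let $c_{z,n}(s')$ count the occurrences of $s'$ among the first $n$ of them.

### 3.1 AUDIT

In each episode the estimator is applied to *test functions* $u_h^k:\mathcal S\to[0,1]$, one for each $h<H$. They must be $\mathcal F_k$-measurable and known to the agent by the end of episode $k$. A test function may depend on all earlier samples, but later samples are fresh for it.

For a row $z=(h,s,a)$ that has been visited $n\ge1$ times, let $\mathcal C_{z,n}$ be the set of $q\in\Delta(\mathcal S)$ such that
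$$\Big|\langle q,u_h^j\rangle-\frac1t\sum_{i=1}^t u_h^j\big(X_{z,n^j(z)+i}\big)\Big|\le\sqrt{\frac\ell t}\quad\text{for all episodes $j$ and all $t\ge1$ with } n^j(z)+t\le n. \tag{1}$$
Episodes $j$ that did not visit $z$ also contribute constraints. With $N$ the largest power of two not exceeding $n$, AUDIT outputs
$$\hat p_{z,n}=\operatorname*{argmin}_{q\in\mathcal C_{z,n}}D_{\rm KL}(q\,\|\,\tilde p_{z,N}),\qquad\text{where}\quad \tilde p_{z,N}(s')=\frac{c_{z,N}(s')+\ell}{N+S\ell}. \tag{2}$$
If $n=0$ or $\mathcal C_{z,n}$ is empty, it outputs the uniform distribution.

Episode $k$ uses $\hat p_z^k:=\hat p_{z,n^k(z)}$, which depends only on earlier episodes. Problem (2) is a convex program with $S$ variables and $O(K^2)$ linear constraints, and we treat it as solved exactly.

### 3.2 PACER

Our second algorithm is **P**olicy optimization with an **A**udited **C**ritic and **E**xploration by **R**ecency. AUDIT is accurate for most sample counts, but it has no small confidence interval valid for all of them. An underestimated row might therefore be abandoned and never corrected. To prevent this, we add a bonus that grows with the time since the last visit, as in Sutton's Dyna-Q+ [19]. We measure that time by the opportunities the agent has had to visit the row.

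For a row $z$, write $n=n^k(z)$ and $\bar n=\max\{n,1\}$. Define the sub-stochastic kernel
$$\underline p_z^k(s')=\frac1{\bar n}\Big[\big(\sqrt{c_{z,n}(s')}-\sqrt\ell\,\big)^+\Big]^2 .$$
Let $w_h^k(s)$ be the largest probability, over policies, of reaching $s$ at step $h$ from $s_1^k$ under $\underline p^k$. It is computed by dynamic programming. Let $\kappa_k$ be the smallest power of two that is at least $A\max_{h<H}\sum_sw_h^k(s)$. Put
$$\beta(m)=5\ell\,(S\min\{m,S\})^{1/4},\qquad \rho(m)=\frac{\beta(m)}m\sqrt{\frac{SA}K},\qquad R^k(z)=\sum_{j\le k:\ n^j(z)=n^k(z)}\rho(\kappa_j)\,w_h^j(s).$$
The bonuses are
$$\Gamma^k(z)=2H\Big[\frac{\beta(\kappa_k)}{\sqrt{\bar n}}+R^k(z)+\frac{36H^2S\ell}{\bar n}\Big],\qquad b^k(z)=\min\Big\{1,\frac{8HS\ell}{\bar n}\Big\}.$$

> **Algorithm 1 (PACER).** Set $\alpha=1/(4H^2)$ and $\gamma=1/(2K)$. Store one policy for each initial state, initially uniform. In episode $k$:
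>
> 1. Let $\pi^k$ be the policy stored for $s_1^k$. Run it and observe $r^k$.
> 2. Set $Q_H^k=r_H^k$. Going backward in $h$, and using only the counts from before episode $k$, compute
> $$Q_h^k(s,a)=r_h^k(s,a)+b^k(z)+\min\big\{\langle\hat p_z^k,V_{h+1}^k\rangle+\Gamma^k(z),\ 2(H-h)\big\}\qquad(h<H),$$
> $$V_h^k(s)=\frac1\alpha\log\sum_a\pi_h^k(a\mid s)\,e^{\alpha Q_h^k(s,a)}\qquad(h\le H).$$
> 3. Replace the policy stored for $s_1^k$ by $(1-\gamma)\,\pi_h^k(a\mid s)\,e^{\alpha(Q_h^k(s,a)-V_h^k(s))}+\gamma/A$.
> 4. Give AUDIT the test functions $u_h^k=V_{h+1}^k/(2H)$ and the new transitions.

By construction $0\le Q_h^k,V_h^k\le2(H-h+1)$, and both are $\mathcal F_k$-measurable. The test functions in Step 4 are therefore admissible.

The actor uses known components: the soft backup of entropy-regularized mirror descent [18], and fixed share [12], which was applied to policy optimization in [15]. With announced rewards the actor is unnecessary. In that case we compute $Q^k$ before the episode, using $V_h^k=\max_aQ_h^k$, and act greedily.

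## 4 Main results

We begin with evaluation.

**Theorem 1 (Upper bound for AUDIT).** *For any adaptively chosen initial states, policies and test functions, with probability at least $1-\delta$, for every $h<H$,*
$$\sum_{k=1}^K\big|\langle\hat p^k_{z_h^k}-p_{z_h^k},\,u_h^k\rangle\big|\ \lesssim\ \sqrt{\ell SAK}\ \min\Big\{S,\frac K{SA}\Big\}^{1/4}.$$

Appendix B contains the proof. For $K\ge S^2A$ the bound is $\tilde O(S^{3/4}\sqrt{AK})$. The average error is already small once $K\gg SA\ell^2$, although learning the rows in total variation can require order $S^2A$ episodes.

**Theorem 2 (Upper bound for PACER).** *For every MDP and adversary, with probability at least $1-\delta$,*
$$\text{D-Regret}(K)\ \lesssim\ H^2\ell\sqrt{SAK}\,\big(S\min\{\kappa,S\}\big)^{1/4}+H^4S^2A\ell^2+S_0H^3\ell\,P_T .$$
*With announced rewards, the greedy variant satisfies the same bound without the last term.*

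Appendix C contains the proof. Both fourth roots are necessary.

**Theorem 3 (Lower bounds).** *There are universal constants $c,C_0>0$ such that the following hold whenever $S\ge C_0$.*

*(a) Let $K\ge C_0SA$. Consider any rule that outputs forecasts $y^k(s,a)$ after seeing the past, $s_1^k$, $\pi^k$ and $u_1^k$. For some kernel and some adaptive choice of initial states, policies and test functions,*
$$\mathbb E\sum_{k=1}^K\big|y^k(s_1^k,a_1^k)-\langle p_{z_1^k},u_1^k\rangle\big|\ \ge\ c\sqrt{SAK}\ \min\Big\{S,\frac K{SA}\Big\}^{1/4}.$$

*(b) Let $K\ge S^2A$ and $A\le\kappa_0\le\min\{S,A^{H-1}\}$. For every agent there are a kernel with $\kappa\le2\kappa_0$ and an adversary that always keeps $P_T\le6H\sqrt{\kappa_0S}$, such that*
$$\mathbb E\,\text{D-Regret}(K)\ \ge\ c\,\big(H-\lceil\log_A\kappa_0\rceil\big)\sqrt{SAK}\,(S\kappa_0)^{1/4}.$$
*This holds even with announced rewards.*

Appendix D contains the proof.

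Suppose that $A\le S$ and $K\ge H^4S^{5/2}A$, and that the path length is limited by a budget between $6HS$ and $6\sqrt{AK}/(HS^{1/4})$. Then the first term of Theorem 2 dominates up to logarithms. Theorems 2 and 3 determine the minimax dynamic regret up to a factor $\tilde O(H^2)$:

- **Small reach.** For $\kappa\asymp A$ the rate is $(SA)^{3/4}\sqrt K$. By Lemma 1, the reach is this small whenever $H=2$ or $C\le1/(AH)$.
- **Moderate reach.** For $A\le\kappa\le S$ the rate is $S^{3/4}\kappa^{1/4}\sqrt{AK}$.
- **Large reach.** For $\kappa\ge S$ the rate is $S\sqrt{AK}$, as in [10, 21].

Over *all* MDPs with given $S$, $A$ and $H$, the rate is therefore
$$\sqrt{SAK}\,\big(S\min\{S,A^{H-1}\}\big)^{1/4}.$$

**Remark 1.** The factor $S_0$ in Theorem 2 is necessary. Let the adversary cycle through $S_0$ initial states, and in each episode reward only one of two first actions, chosen by a fresh fair coin. The expected regret is at least $K/2$. One policy is optimal throughout each cycle, so $P_T\le2K/S_0$. The example also shows that the $S$-free adaptation terms of [10] should be read as results for a common initial state, which the telescoping step in their Lemma 3 uses.

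**Technical highlights.** We ignore logarithms here. After $N$ samples, the anchor $\tilde p_{z,N}$ lies within relative entropy $S/N$ of the truth. An error of size $\epsilon$ on a test function is exposed by $1/\epsilon^2$ further samples, and correcting it uses up $\epsilon^2$ of that entropy. Hence at most $S/(N\epsilon^4)$ of the next $N$ sample counts can see such an error. This number equals $N$ at $\epsilon=S^{1/4}/\sqrt N$.

For control, an error exceeding the count-based bonus by $y$ costs at most order $y^2/\rho$ before the recency bonus covers it. The three resulting costs are
$$\beta\sqrt{SAK},\qquad \rho\kappa K,\qquad \frac{S^2A}{\rho\beta^2},$$
and they balance at $\beta=(S\kappa)^{1/4}$.

In the lower bound, each reward is weakly correlated with what the agent does not yet know about one random row. Given the past, the reward is exactly uniform, so it does not reveal the row. The weak correlation lets the adversary reuse a row about $\sqrt{S/\kappa}$ times.

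**Comparison with existing results.** The leading term of Theorem 2 is never of larger order than that of [10]. It is smaller by $(S/\kappa)^{1/4}$ when $\kappa<S$. The same gain in $S$ applies to [21] with unrestricted rewards. To our knowledge, no earlier bound in either model is $o(S)\sqrt K$ against adaptive rewards, even for $A=H=2$.

PACER stores past value functions and solves convex programs, so it is more expensive than POWER. We do not determine the optimal power of $H$. We also do not claim tightness for a single initial state, or for path lengths below the budget in Theorem 3(b).

# Appendices

## A Proofs of technical lemmas

### A.1 Proof of Lemma 1

The triangle inequality gives $C\le1$. Deterministic policies give $\|\mathcal P_h(\cdot\mid s,a)-\mathcal P_h(\cdot\mid s,a_0)\|_1\le2C$ for any two actions. Hence
$$\sum_{s'}\max_a\mathcal P_h(s'\mid s,a)\le1+\sum_{a\ne a_0}\sum_{s'}\big(\mathcal P_h(s'\mid s,a)-\mathcal P_h(s'\mid s,a_0)\big)^+\le1+(A-1)C.$$
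Moreover,
$$\max_\pi d_{h+1}^\pi(s'\mid s_1)\le\sum_s\max_\pi d_h^\pi(s\mid s_1)\,\max_a\mathcal P_h(s'\mid s,a).$$
So $\sum_s\max_\pi d_h^\pi(s\mid s_1)$, which equals $1$ at $h=1$, grows by a factor of at most $1+(A-1)C$ per step. ∎

### A.2 Concentration

Draw each sequence $(X_{z,i})_{i\ge1}$ in advance, i.i.d. from $p_z$, and reveal one entry per visit. Let $\mathcal E$ be the event that $p_z$ belongs to every set $\mathcal C_{z,n}$ that is formed, and that
$$\big|\sqrt{c_{z,n}(s')}-\sqrt{n\,p_z(s')}\big|\le\sqrt\ell\qquad\text{for all } z,\ s' \text{ and } n\le K. \tag{3}$$

**Lemma 2.** *The event $\mathcal E$ has probability at least $1-\delta/2$.*

*Proof.* Given $\mathcal F_j$, the function $u_h^j$ is fixed and the unrevealed entries of each row are i.i.d. By Hoeffding's inequality, $p_z$ violates (1) for a given $(z,j,t)$ with probability at most $2e^{-2\ell}$.

The relative entropy between Bernoulli laws with means $q$ and $p$ is at least $(\sqrt q-\sqrt p)^2$. By the Chernoff bound, (3) fails for a given $(z,s',n)$ with probability at most $2e^{-\ell}$. The total is at most $2SAHK^2e^{-2\ell}+2S^2AHKe^{-\ell}\le\delta/2$. ∎

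**Lemma 3.** *On $\mathcal E$, for every row $z$ and every $1\le N\le K$,*
$$D_{\rm KL}(p_z\|\tilde p_{z,N})\le\Phi_N:=24\log(1+S\ell/N).$$

*Proof.* Drop the index $z$. Put $y=(c_N+\ell)/N$ and $t=S\ell/N$, so that $\sum_{s'}y(s')=1+t$ and $\tilde p_N=y/(1+t)$. By (3), in every coordinate,
$$\sqrt p\le\sqrt{2y}\qquad\text{and}\qquad|\sqrt y-\sqrt p|\le2\sqrt{\ell/N}.$$
Thus $(p-y)^2/y\le4(1+\sqrt2)^2\ell/N\le24\ell/N$. Summing the identity $p^2/y=2p-y+(p-y)^2/y$ gives $\sum p^2/y\le1+23t$. By Jensen's inequality,
$$D_{\rm KL}(p\|\tilde p_N)\le\log\sum p^2/\tilde p_N\le\log\big((1+t)(1+23t)\big)\le24\log(1+t).\qquad∎$$

### A.3 Errors of AUDIT

For a row $z=(h,s,a)$, define the worst error made while its count equals $n$:
$$e_{z,n}:=\max\big\{|\langle\hat p_{z,n}-p_z,u_h^k\rangle|:\ k\in[K],\ n^k(z)=n\big\}.$$
Set $e_{z,n}=0$ if there is no such $k$.

**Lemma 4.** *On $\mathcal E$, we have $e_{z,n}\le\sqrt{24S\ell/\max\{n,1\}}$ for all $z$ and $n$. Moreover, for every power of two $N\le K$ and every $\epsilon>0$,*
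$$\#\{n\in[N,2N):\ e_{z,n}>\epsilon\}\le\frac{43\,\ell\,\Phi_N}{\epsilon^4}. \tag{4}$$

*Proof.* The first claim is trivial for $n=0$. Fix $z$ and $N$, drop the index $z$, and consider only counts $n\in[N,2N)$ that are attained. Let $F(q)=D_{\rm KL}(q\|\tilde p_N)$.

The Pythagorean inequality [5] states that the minimizer $\hat p_n$ of $F$ over the closed convex set $\mathcal C_n$ satisfies $F(q)\ge F(\hat p_n)+D_{\rm KL}(q\|\hat p_n)$ for all $q\in\mathcal C_n$. With Pinsker's inequality this gives
$$F(q)\ge F(\hat p_n)+2\langle q-\hat p_n,u\rangle^2\qquad\text{for all }q\in\mathcal C_n,\ u\in[0,1]^{\mathcal S}. \tag{5}$$
Take $q=p$ and apply Lemma 3. We get $0\le F(\hat p_n)\le\Phi_N$ and $2e_n^2\le\Phi_N\le48S\ell/n$, which proves the first claim.

Call $n$ *bad* if $e_n>\epsilon$. If a bad count exists, then $\epsilon<1$ and $2\epsilon^2\le\Phi_N$. Let $t=\lceil16\ell/\epsilon^2\rceil\le17\ell/\epsilon^2$. Cover the bad counts greedily by disjoint windows $[n_i,n_i+t)$, where $n_1<\dots<n_I$ are bad.

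Fix $i<I$, and let $u$ be a test function attaining $e_{n_i}$. Since $n_{i+1}\ge n_i+t$, the constraint (1) for $u$ with length $t$ is part of $\mathcal C_{n_{i+1}}$. Both $p$ and $\hat p_{n_{i+1}}$ satisfy it, so
$$|\langle\hat p_{n_{i+1}}-p,u\rangle|\le2\sqrt{\ell/t}\le\epsilon/2 .$$
It follows that $|\langle\hat p_{n_{i+1}}-\hat p_{n_i},u\rangle|\ge\epsilon/2$. Since $\mathcal C_{n_{i+1}}\subseteq\mathcal C_{n_i}$, inequality (5) gives $F(\hat p_{n_{i+1}})\ge F(\hat p_{n_i})+\epsilon^2/2$.

Therefore $I\le1+2\Phi_N/\epsilon^2\le\frac52\Phi_N/\epsilon^2$. There are at most $It$ bad counts, which proves (4). ∎

Integrating (4) over $\epsilon$ gives two consequences. For every $\epsilon_0>0$,
$$\sum_{n=N}^{2N-1}e_{z,n}\le\int_0^\infty\min\Big\{N,\frac{43\ell\Phi_N}{\epsilon^4}\Big\}\,d\epsilon=\frac43N^{3/4}(43\ell\Phi_N)^{1/4}, \tag{6}$$
$$\sum_{n=N}^{2N-1}\big[(e_{z,n}-\epsilon_0)^+\big]^2\le\int_{\epsilon_0}^\infty2\epsilon\cdot\frac{43\ell\Phi_N}{\epsilon^4}\,d\epsilon\lesssim\frac{S\ell^2}{N\epsilon_0^2}. \tag{7}$$

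### A.4 Regret decomposition

As in [4, 10], define the model prediction error $\iota_h^k=r_h^k+\mathbb P_hV_{h+1}^k-Q_h^k$, with $V_{H+1}^k=0$. Note that $\iota_H^k=0$. Let $\mathbb E_\pi^k$ denote expectation over a fresh trajectory of $\pi$ from $s_1^k$, with all functions held fixed. Telescoping gives, for every $\pi$,
$$V_1^{\pi,k}(s_1^k)-V_1^k(s_1^k)=\mathbb E_\pi^k\sum_h\big[\iota_h^k(s_h,a_h)+Q_h^k(s_h,a_h)-V_h^k(s_h)\big]. \tag{8}$$

**Lemma 5.** *PACER always satisfies*
$$\text{D-Regret}(K)\le2\sum_k\mathbb E^k_{\pi^{*,k}}\sum_h\iota_h^k+4\sum_k\mathbb E^k_{\pi^k}\sum_h(-\iota_h^k)^++16S_0H^3\ell\,(1+P_T).$$

*Proof.* **Step 1: one episode.** Drop the index $k$, and let $V_h^*$ and $Q_h^*$ be the optimal value functions. Put
$$G_h=V_h^*-V_h^\pi\ge0,\qquad U_h(s)=\mathbb E_\pi\Big[\sum_{i\ge h}(-\iota_i)^+\ \Big|\ s_h=s\Big],\qquad\eta=\frac1{2H}.$$
We prove by backward induction that
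$$V_h-V_h^*\le(1+\eta)^{H+1-h}U_h-(1-\eta)^{H+1-h}G_h. \tag{9}$$
Both sides vanish at $h=H+1$. For $h\le H$, fix $s$ and let $g(a)=V_h^*(s)-Q_h^*(s,a)\ge0$. By the induction hypothesis,
$$Y(a):=Q_h(s,a)-V_h^*(s)=-\iota_h+\mathbb P_h(V_{h+1}-V_{h+1}^*)-g\ \le\ U'(a)-G'(a),$$
where
$$U'=(1+\eta)^{H-h}\big[(-\iota_h)^++\mathbb P_hU_{h+1}\big]\ge0,\qquad G'=(1-\eta)^{H-h}\big[g+\mathbb P_hG_{h+1}\big]\ge0.$$
Since $|Y|\le2H$, we have $|\alpha Y|\le\eta$. We use $e^t\le1+t+t^2$ for $|t|\le1$, and then the monotonicity of $y\mapsto y+\eta|y|$. With $a\sim\pi_h(\cdot\mid s)$,
$$V_h(s)-V_h^*(s)=\tfrac1\alpha\log\mathbb E_a\,e^{\alpha Y}\le\mathbb E_a\big[Y+\eta|Y|\big]\le(1+\eta)\mathbb E_aU'-(1-\eta)\mathbb E_aG'.$$
The brackets in $U'$ and $G'$ have means $U_h(s)$ and $G_h(s)$, so (9) follows.

Since $(1+\eta)^H\le2$ and $(1-\eta)^H\ge\frac12$, we obtain $G_1\le2(V_1^*-V_1)+4U_1$. By (8) with $\pi=\pi^{*,k}$, it remains to show that
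$$\sum_k\mathbb E^k_{\pi^{*,k}}\sum_h(Q_h^k-V_h^k)\le8S_0H^3\ell(1+P_T). \tag{10}$$

**Step 2: summing over episodes.** Let $k_1<\dots<k_I$ be the episodes with a given initial state. Let $q_i$ be the occupancy measure of $\pi^{*,k_i}$ on triples $(h,s,a)$. Let $L_i$ be minus the logarithm of the stored policy after $i-1$ updates. Its entries lie in $[0,\log(A/\gamma)]\subseteq[0,\ell]$.

The update rule and the bound $-\log(1-\gamma)\le1/K$ give $\alpha(Q^{k_i}-V^{k_i})\le L_i-L_{i+1}+1/K$ entrywise. Summation by parts yields
$$\sum_{i\le I}\langle q_i,L_i-L_{i+1}\rangle\le\ell\Big(H+\sum_{i=2}^I\|q_i-q_{i-1}\|_1\Big).$$
For two policies with the same initial state, the state-action laws at step $h$ differ in $\ell_1$ by at most $\sum_{j\le h}\|\pi_j-\pi_j'\|_\infty$. Indeed, transitions do not increase this distance, and step $j$ of the policy adds at most $\|\pi_j-\pi'_j\|_\infty$ (see also [24]). Hence $\sum_i\|q_i-q_{i-1}\|_1\le HP_T$.

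Summing over initial states, the left side of (10) is at most $\alpha^{-1}\big(S_0H\ell(1+P_T)+H\big)$. This proves (10). ∎

### A.5 Model prediction error

For a row $z=(h,s,a)$, put $x^k(z)=\big(2He_{z,n^k(z)}-\Gamma^k(z)\big)^+$. The definition of $Q_h^k$ and the bound $V_{h+1}^k\le2(H-h)$ give
$$\iota_h^k(s,a)\le x^k(z)-b^k(z),\qquad-\iota_h^k(s,a)\le\min\big\{2H,\ b^k(z)+\Gamma^k(z)+2He_{z,n^k(z)}\big\}. \tag{11}$$

On $\mathcal E$, inequality (3) gives $\sqrt{\underline p_z^k}\le\sqrt{p_z}\le\sqrt{\underline p_z^k}+2\sqrt{\ell/\bar n}$ in every coordinate. Squaring,
$$\underline p_z^k\le p_z\le(1+1/H)\,\underline p_z^k+8H\ell/\bar n. \tag{12}$$
In particular, $\kappa_k\le2\kappa$.

The next lemma takes the place of the pointwise optimism $\iota_h^k\le0$ used in [10].

**Lemma 6.** *On $\mathcal E$, simultaneously for all sequences of policies $\nu^1,\dots,\nu^K$,*
$$\sum_k\mathbb E^k_{\nu^k}\sum_h\iota_h^k\lesssim H^2\beta(\kappa)\sqrt{SAK}.$$

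*Proof.* **Step 1: change of kernel.** By Lemma 4 and the AM–GM inequality,
$$e_{z,n}\le\sqrt{24S\ell/\bar n}\le\frac1{6H^2}+\frac{36H^2S\ell}{\bar n}.$$
Hence $0\le x^k\le1/(3H)$.

Fix $k$. Let $W_h$ be the value function of $\nu^k$ under the true kernel with reward $\iota^k$. Let $\underline W_h$ be its value function under $\underline p^k$ with reward $x^k$, taken to be zero at step $H$. Then $\underline W_h\in[0,1/3]$, so $f_h:=(1+1/H)^{H-h}\underline W_h$ takes values in $[0,1]$.

We claim that $W_h\le f_h$. Both vanish at $h=H$. If the claim holds at $h+1$, then (11), (12) and the definition of $b^k$ give
$$\iota_h^k(s,a)+\langle p_z,W_{h+1}\rangle\le x^k(z)-b^k(z)+\langle p_z,f_{h+1}\rangle\le x^k(z)+(1+1/H)\langle\underline p_z^k,f_{h+1}\rangle .$$
Averaging over $a$ proves the claim at $h$. By the definition of $w^k$,
$$\mathbb E^k_{\nu^k}\sum_h\iota_h^k\le3\underline W_1(s_1^k)\le3\sum_{z=(h,s,a)}w_h^k(s)\,x^k(z). \tag{13}$$

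**Step 2: the cost of one stale estimate.** If $n^k(z)=0$ or $\kappa_k\ge S$, then $\beta(\kappa_k)/\sqrt{\bar n}\ge e_{z,n^k(z)}$, and so $x^k(z)=0$. Now fix a row $z$, a count $n\ge1$ and a power of two $m<S$. Let $k_1<k_2<\cdots$ be the episodes with $n^k(z)=n$ and $\kappa_k=m$. Put
$$t_i=\sum_{j\le i}w_h^{k_j}(s),\qquad y=\big(e_{z,n}-\beta(m)/\sqrt n\big)^+ .$$
Since $R^{k_i}(z)\ge\rho(m)t_i$, we have $x^{k_i}(z)\le2H(y-\rho(m)t_i)^+$. A right Riemann sum of a nonincreasing function is at most its integral, so
$$\sum_iw_h^{k_i}(s)\,x^{k_i}(z)\le2H\int_0^\infty\big(y-\rho(m)t\big)^+dt=\frac{Hy^2}{\rho(m)}.$$

**Step 3: summation.** Apply (7) with $\epsilon_0=\beta(m)/\sqrt{2N}$. The sum of $y^2$ over $n\in[N,2N)$ is $O(S\ell^2/\beta(m)^2)$. There are $O(\ell)$ values of $N$ and at most $SAH$ rows. The episodes with $\kappa_k=m$ therefore contribute to the sum of (13) at most a constant times
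$$\frac{H^2S^2A\ell^3}{\rho(m)\beta(m)^2}=H^2\beta(m)\sqrt{SAK}\cdot\frac{Sm\ell^3}{\beta(m)^4}\le H^2\beta(m)\sqrt{SAK}.$$
Finally, the sum of $\beta(m)$ over powers of two with $m\le2\kappa$ and $m<S$ is geometric, and hence is $O(\beta(\kappa))$. ∎

## B Proof of Theorem 1

Work on $\mathcal E$. Since $\log(1+S\ell)\le2\ell$, we have $\Phi_N\le48\ell\min\{1,S/N\}$. Let $\psi(n)=\min\{S^{1/4}n^{1/2},\,n^{3/4}\}$. By (6), the errors over the block $[N,2N)$ sum to $O(\sqrt\ell\,\psi(N))$.

Since $\psi(2N)\ge\sqrt2\,\psi(N)$ and $e_{z,0}\le1=\psi(1)$, a row visited $n$ times satisfies $\sum_{i<n}e_{z,i}\lesssim\sqrt\ell\,\psi(n)$. The function $\psi$ is concave, and the visit counts at step $h$ sum to $K$. Hence
$$\sum_ke_{z_h^k,\,n^k(z_h^k)}\lesssim\sqrt\ell\,SA\,\psi\Big(\frac K{SA}\Big)=\sqrt{\ell SAK}\,\min\Big\{S,\frac K{SA}\Big\}^{1/4}. \tag{14}$$
The left side dominates the sum in the theorem. ∎

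## C Proof of Theorem 2

Lemma 6 bounds the first term of Lemma 5. For the second term, let
$$Z_k=\frac1{2H^2}\sum_h\big(-\iota_h^k(s_h^k,a_h^k)\big)^+ ,$$
which lies in $[0,1]$ by (11). Since $e^{-t}\le1-t/2$ on $[0,1]$, the process $\exp\sum_{j\le k}\big(\frac12\mathbb E[Z_j\mid\mathcal F_j]-Z_j\big)$ is a supermartingale. By Markov's inequality, with probability at least $1-\delta/2$,
$$\sum_k\mathbb E^k_{\pi^k}\sum_h(-\iota_h^k)^+\le2\sum_{k,h}\big(-\iota_h^k(s_h^k,a_h^k)\big)^++4H^2\ell. \tag{15}$$

Assume (15) and $\mathcal E$, and fix $h<H$. With $\bar n$ evaluated at the visited row $z_h^k$, summing row by row gives
$$\sum_k\bar n^{-1/2}\le3\sqrt{SAK},\qquad\sum_k\bar n^{-1}\lesssim SA\ell .$$
A visit to $z$ increases its count and thus resets $R^k(z)$. Each increment $\rho(\kappa_j)w_h^j(s)$ is therefore collected at most once for each action, and
$$\sum_kR^k(z_h^k)\le\sum_j\rho(\kappa_j)\,A\sum_sw_h^j(s)\le\sum_j\rho(\kappa_j)\kappa_j\le\beta(2\kappa)\sqrt{SAK}.$$
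Insert these bounds and (14) into (11), and sum over $h$:
$$\sum_{k,h}\big(-\iota_h^k(s_h^k,a_h^k)\big)^+\lesssim H^2\beta(\kappa)\sqrt{SAK}+H^4S^2A\ell^2. \tag{16}$$
Lemmas 5 and 6, together with (15) and (16), prove the first claim. The term $S_0H^3\ell$ is absorbed by $H^4S^2A\ell^2$.

With announced rewards, $Q_h^k\le V_h^k$ everywhere, with equality at the greedy action. Applying (8) to $\pi^{*,k}$ and to $\pi^k$ gives
$$\text{D-Regret}(K)\le\sum_k\mathbb E^k_{\pi^{*,k}}\sum_h\iota_h^k+\sum_k\mathbb E^k_{\pi^k}\sum_h(-\iota_h^k)^+ .$$
The proofs of Lemma 6, (15) and (16) use only the range and measurability of $V^k$, so they apply unchanged. ∎

## D Proof of Theorem 3

### D.1 A guessing game

Fix integers $m,d,n$ with $d\ge6144^2$, $2\le m\le4d$ and $n\ge d$. Set
$$L=\lceil2\sqrt{md}\,\rceil,\qquad M=\Big\lfloor\frac{mn}L\Big\rfloor,\qquad\xi^2=\frac d{32n},\qquad\lambda^2=\frac m{16L}.$$
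Then $m\le L\le3\sqrt{md}$, $\ mn/2\le LM\le mn$, $\ \xi^2\le1/32$, and
$$\tfrac1{48}\sqrt{m/d}\le\lambda^2\le\tfrac1{16}. \tag{17}$$

Draw $\theta$ uniformly from $\{\pm1\}^{m\times d}$. Arm $j\in[m]$ produces the outcome $(i,\sigma)\in[d]\times\{\pm1\}$ with probability $(1+\sigma\xi\theta_{j,i})/(2d)$. The game has $L$ phases. Let $\mu$ be the posterior mean of $\theta$ given everything revealed in earlier phases. A phase proceeds as follows.

1. A hidden index $J$ is drawn uniformly from $[m]$.
2. Signs $v_1,\dots,v_d$ are drawn, conditionally independently, with means $\lambda(\theta_{J,i}-\mu_{J,i})$. The player sees $v$.
3. In each of $M$ rounds, the player names a guess $g\in[m]$, pulls any arm and sees its outcome.
4. The index $J$ is revealed.

The score of arm $j$ is $f_j=\xi\langle v,\theta_j\rangle/d$, which is the mean of $\sigma v_i$ under that arm. The loss of a round is $f_J-f_g$.

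**Lemma 7.** *Every player has expected total loss $\gtrsim m\sqrt n\,(md)^{1/4}$.*

*Proof.* We may assume that the player is deterministic.

**Step 1: most of $\theta$ remains unknown.** Consider an observer who also sees $J$ at the start of each phase. Between phases, the observer and the player have the same information.

An outcome $(i,\sigma)$ of arm $j$ multiplies the observer's posterior by a factor proportional to $1+\sigma\xi\theta_{j,i}$. The vector $v$ multiplies it by $\prod_i\big(1+\lambda v_i(\theta_{J,i}-\mu_{J,i})\big)$. The posterior is therefore always a product measure.

An outcome changes a single posterior mean $\omega$, by $\sigma\xi(1-\omega^2)/(1+\sigma\xi\omega)$. The square of this change is at most $2\xi^2$. The vector $v$ changes $d$ posterior means, each by $\lambda v_i(1-\omega^2)$. Martingale increments are orthogonal, so at the start of every phase
$$\mathbb E\|\mu\|_2^2\le2\xi^2LM+\lambda^2dL\le md/8 .$$
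Given the past and $J$, the product $v_i\theta_{J,i}$ has mean $\lambda(1-\mu_{J,i}^2)$. Hence
$$\mathbb Ef_J=\xi\lambda\Big(1-\frac{\mathbb E\|\mu\|_2^2}{md}\Big)\ge\frac78\,\xi\lambda. \tag{18}$$

**Step 2: the player cannot find $J$.** Condition on the earlier phases. Let $\mathbf P_j$ be the law of $\theta$, $v$ and the outcomes of this phase, given $J=j$. Let $\mathbf P_0$ be their law when $v$ is instead uniform and independent of $\theta$. Then
$$\frac{d\mathbf P_j}{d\mathbf P_0}=\prod_i\big(1+\lambda v_i(\theta_{j,i}-\mu_{j,i})\big).$$
Let $\mathcal G$ be generated by $v$ and the $M$ outcomes, and put $\zeta=\mathbf E_0[\theta\mid\mathcal G]-\mu$. The $\mathbf P_0$-posterior is a product measure, so the density restricted to $\mathcal G$ is $\prod_i(1+\lambda v_i\zeta_{j,i})$.

Under $\mathbf P_0$ and given $v$, the array $\zeta$ is a sum of $M$ martingale increments, each of squared norm at most $2\xi^2$. Thus $\mathbf E_0[\zeta\mid v]=0$ and $\mathbf E_0\|\zeta\|_2^2\le2\xi^2M$. Also $|\lambda\zeta_{j,i}|\le\frac12$, and $-\log(1+t)\le-t+t^2$ for $|t|\le\frac12$. Therefore
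$$\sum_{j=1}^mD_{\rm KL}\big(\mathbf P_0|_{\mathcal G}\,\big\|\,\mathbf P_j|_{\mathcal G}\big)\le2\lambda^2\xi^2M .$$
Every guess in the phase is $\mathcal G$-measurable. By Pinsker's and Jensen's inequalities,
$$\Pr(g=J)\le\frac1m+\sqrt{\frac{\lambda^2\xi^2M}m}\le\frac12+\sqrt{\frac{md}{512L^2}}\le\frac58. \tag{19}$$

**Step 3: other arms score little.** Given the past and $J$, the signs $v_i\theta_{j,i}$ are independent over $i$ for each $j$. Their means are zero if $j\ne J$ and at most $\lambda$ if $j=J$. The sub-Gaussian maximal inequality gives
$$\mathbb E\max_j\Big[\frac{\langle v,\theta_j\rangle}d-\lambda\mathbf 1\{j=J\}\Big]\le\sqrt{\frac{2\log m}d}\le\frac\lambda8 .$$
The last step uses (17), $\log m\le\sqrt m$ and $d\ge6144^2$. Together with (19), this gives $\mathbb Ef_g\le\frac34\xi\lambda$.

By (18), each round has expected loss at least $\xi\lambda/8$. The total is at least $mn\,\xi\lambda/16\gtrsim m\sqrt n\,(md)^{1/4}$. ∎

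Both embeddings below run $B$ independent copies of the game. They play the first phase of every copy, then the second phase of every copy, and so on. Leftover episodes have zero rewards and zero test functions.

The adversary can implement the game, since it knows $\theta$ and can compute $\mu$ from the history. For any one copy, the algorithm together with a simulation of the other copies is a randomized player. Lemma 7 therefore applies to each copy. A bound that holds on average over the arrays $\theta$ also holds for some fixed kernel.

### D.2 Proof of part (a)

At step 1, form $B=S\lfloor A/2\rfloor$ disjoint pairs of rows, where the two rows of a pair share a state. Each pair is one copy of the game, with
$$m=2,\qquad n=\lfloor K/(2B)\rfloor,\qquad d=\min\{\lfloor S/2\rfloor,n\}.$$
The conditions of the game hold if $C_0$ is large enough. Identify the outcomes with $2d$ of the states.

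In a round of a copy, the episode starts in that copy's state and the policy is uniform on its two actions. The test function is $u(i,\sigma)=(1+\sigma v_i)/2$, and zero on the other states. Its mean under arm $j$ is $(1+f_j)/2$.

Let $g$ be the arm with the larger forecast. Then $(f_J-f_g)/2$ is at most the sum of the two absolute forecast errors. That sum is twice the conditional expectation of the error at the visited row. By Lemma 7, the expected total error is
$$\gtrsim B\sqrt n\,d^{1/4}\asymp\sqrt{SAK}\,\min\{S,K/(SA)\}^{1/4}.\qquad∎$$

### D.3 Proof of part (b)

Put
$$t=\lfloor\kappa_0/A\rfloor,\quad m=At,\quad D=\lceil\log_Am\rceil,\quad B=\lfloor S/t\rfloor,\quad d=\lfloor S/2\rfloor,\quad n=\lfloor K/(Bm)\rfloor .$$
Then $\kappa_0/2\le m\le\kappa_0\le4d$, $\ SA/2\le Bm\le SA$, $\ n\ge d$, and $1\le D\le\lceil\log_A\kappa_0\rceil\le H-1$.

**The MDP.** Take $B$ disjoint groups of $t$ states, and label the states of each group $0,\dots,t-1$. States outside the groups stay in place.

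- At steps $h<D$, action $a\in\{0,\dots,A-1\}$ moves state $y$ to state $(Ay+a)\bmod t$ of the same group. Since $A^{D-1}\ge t$, every state of the group can be reached from state $0$ at step $D$.
- At step $D$, the $m$ state-action pairs of a group are the arms of one copy of the game. The outcomes are identified with $2d$ of the states.
- After step $D$, no state moves.

In a round of a copy, the episode starts in state $0$ of its group. At each step $h>D$, state $(i,\sigma)$ pays $(1+\sigma v_i)/2$. All other rewards are zero, so arm $j$ has value $(H-D)(1+f_j)/2$.

**Reach and path length.** Up to step $D$, a trajectory stays within one group. After step $D$, it occupies each outcome state with probability at most $(1+\xi)/(2d)$. A trajectory starting outside the groups never moves. Hence $\kappa\le\max\{m,2A\}\le2\kappa_0$.

The groups are disjoint up to step $D$, and later actions are irrelevant. For each $l\in[L]$, a single policy is therefore optimal in the $l$-th phase of every copy. This gives $P_T\le2HL\le6H\sqrt{\kappa_0S}$.

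**Regret.** Take the guess $g$ to be the arm that the agent pulls. The expected regret of the episode is at least $\frac{H-D}2\,\mathbb E[f_J-f_g]$. The player in Lemma 7 sees $v$ in advance, so the lemma applies even with announced rewards. Summing over the copies,
$$\mathbb E\,\text{D-Regret}(K)\gtrsim(H-D)\,Bm\sqrt n\,(md)^{1/4}\asymp(H-D)\sqrt{SAK}\,(S\kappa_0)^{1/4}.\qquad∎$$
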